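# Optimization Over Measures With Smooth Dictionaries: How Fast Are the Conditional Gradient and Exchange Methods?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eftekhari and Thompson showed that the fully corrective conditional gradient method (CGM) over nonnegative measures is dual to the exchange method (EM) of semi-infinite programming. They deduced that EM has error $O(1/l)$ after $l$ iterations, uniformly in the number of measurements. We improve this rate by a power of $l$ for all sufficiently smooth dictionaries, in every dimension $d$ of the parameter space. The algorithms are unchanged, the bound remains uniform in the number of measurements, and nothing is assumed about the solution.

We also show that little more is possible. Let $\beta_d$ be the best exponent that smoothness can guarantee. Then $\beta_1=4$, $\beta_2=2$, $7/5\le\beta_3\le8/5$, and $\beta_d=1+\exp(-d\log d+O(d))$. The hard instances are least-squares problems with infinitely differentiable dictionaries.

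## 1. Introduction

This paper concerns the program
$$\min_x\ L\Big(\int_{\mathbb I}\Phi(t)\,x(dt)-y\Big)\quad\text{subject to}\quad x\ge0,\ \ \|x\|_{TV}\le1, \tag{1}$$
where $x$ is a Borel measure on $\mathbb I=[0,1]^d$. The data $y$ and the atoms $\Phi(t)$ lie in a real Hilbert space $\mathcal H$, for instance $\mathbb C^m$ with the real part of its inner product. The dictionary $\Phi$ is continuous. The loss $L$ is convex with a $\gamma$-Lipschitz gradient, and it need not be strongly convex.

With $L_\circ$ denoting the Fenchel conjugate of $L$, the dual of Program (1) is the semi-infinite program
$$\max_{\lambda,\alpha}\ \langle\lambda,y\rangle-L_\circ(-\lambda)-\alpha\quad\text{subject to}\quad\alpha\ge0,\ \ \langle\lambda,\Phi(t)\rangle\le\alpha\ \ (t\in\mathbb I). \tag{2}$$
CGM solves Program (1) by adding one atom at a time [2, 3], and EM solves Program (2) by adding one constraint at a time. It was proved in [1] that the two methods make the same choices, so that EM inherits the $O(1/l)$ rate of CGM. That rate makes no use of the regularity of $\Phi$.

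**Contribution.** Write $\|\Phi\|_{C^\nu}$ for the largest norm on $\mathbb I$ of a partial derivative of $\Phi$ of order at most $\nu$. Call an exponent $\beta$ *attainable* if there are $\nu$ and $C$ such that the error after $l$ iterations is at most $Cl^{-\beta}$ whenever $\|\Phi\|_{C^\nu}$, $\gamma$ and $\|\nabla L(-y)\|$ are at most one. Let $\beta_d$ be the supremum of the attainable exponents. The rate in [1] gives $\beta_d\ge1$. We prove the following bounds.

| $d$ | 1 | 2 | 3 | 4 | 5 | any $d$ |
|---|---|---|---|---|---|---|
| $\beta_d\ge$ | 4 | 2 | 7/5 | 9/8 | 47/45 | $1+2^d/(7\,d!)$ |
| $\beta_d\le$ | 4 | 2 | 8/5 | 4/3 | 16/13 | $1+12^d/(d-1)!$ |

Thus smoothness beats $1/l$ in every dimension, and the gain in the exponent equals $1/d!$ up to an exponential factor. A classical packing argument, for which we claim no novelty, gives the exponent $4/d$. This is no better than $1/l$ once $d\ge4$. What is new is that both $1$ and $4/d$ are exceeded for every $d\ge3$, together with the whole second row of the table.

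**Outline.** Section 2 motivates bounds that are uniform in $m$. Sections 3 and 4 describe the algorithms, and Section 5 states the results. Section 6 discusses earlier work, Section 7 explains the geometry behind the proofs, and Section 8 lists open problems. All proofs are in the appendices.

## 2. Motivation

In super-resolution, $t$ is the position of a point source and $\Phi(t)=m^{-1/2}[\phi(t-s_j)]_{j=1}^m$ samples a point spread function $\phi$, often a Gaussian. The norms $\|\Phi\|_{C^\nu}$ are then bounded independently of the number $m$ of pixels, which may be enormous. In contrast, $d$ is small: two or three for a position, and a few more if each source also has a width or an orientation.

The sources may be arbitrarily close together, or spread along a curve. We therefore want a rate that depends on $d$ and on the smoothness of $\Phi$, but neither on $m$ nor on the structure of the solution. Some regularity is necessary for such a rate to beat $1/l$, as the example of orthonormal atoms shows [4].

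## 3. Conditional Gradient Method

Start from $T^0=\emptyset$. At iteration $l=0,1,\dots$, CGM does the following.

1. It finds a minimizer $x^l$ of Program (1) among measures supported on $T^l$. It sets $z^l=\int\Phi\,dx^l$ and $\lambda^l=-\nabla L(z^l-y)$.
2. It picks a maximizer $t_l$ of $\langle\lambda^l,\Phi(t)\rangle$ over $\mathbb I$ and sets $T^{l+1}=T^l\cup\{t_l\}$.

Both steps are exact, and ties are broken arbitrarily. Let $v^\star$ be the optimal value of Program (1). The *error* is $e_l=L(z^l-y)-v^\star$, and it is nonincreasing in $l$.

## 4. Exchange Method

EM also starts from $T^0=\emptyset$. At iteration $l$ it does the following.

1. It finds a maximizer $(\lambda^l,\alpha^l)$ of Program (2) with $\mathbb I$ replaced by $T^l$.
2. It picks a maximizer $t_l$ of $\langle\lambda^l,\Phi(t)\rangle$ over $\mathbb I$ and sets $T^{l+1}=T^l\cup\{t_l\}$.

The *constraint violation* is $g_l=\max\{0,\langle\lambda^l,\Phi(t_l)\rangle-\alpha^l\}$.

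## 5. Equivalence and Convergence Rates

We first record the equivalence of [1], without strong convexity and with the inequalities that we need. It justifies the shared notation above. See Appendix A for the proof.

**Proposition 1 (Equivalence of CGM and EM).** *Under a common rule for ties, the two methods generate the same sets $T^l$, the same vectors $\lambda^l$ and the same objective values. Moreover,*
$$e_l\le g_l,\qquad\|\lambda^i-\lambda^l\|^2\le2\gamma|e_i-e_l|. \tag{3}$$
*Program (2) has a unique maximizer $(\lambda^\star,\alpha^\star)$. If $\|\Phi(t)\|\le r$ on $\mathbb I$, then*
$$\|\lambda^l-\lambda^\star\|\le\sqrt{2\gamma e_l},\qquad|\alpha^l-\alpha^\star|\le e_l+r\sqrt{2\gamma e_l},\qquad\max_t\langle\lambda^l,\Phi(t)\rangle\le\alpha^\star+r\sqrt{2\gamma e_l}. \tag{4}$$

To state the main result, define
$$\kappa_1=\tfrac13,\quad\kappa_2=1,\quad\kappa_3=\tfrac52,\quad\kappa_4=8,\qquad\kappa_d=\tfrac d2(\kappa_{d-1}+1)\quad(d\ge5).$$
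For $d\ge5$, the recursion increases $2^d\kappa_d/d!$ by $2^{d-1}/(d-1)!$. It follows that $\kappa_d\le7\,d!/2^d$ for all $d$. See Appendices B and C for the proof of the next result.

**Proposition 2 (Convergence for smooth dictionaries).** *Let $\nu\ge2$ be an integer, suppose that $\|\Phi\|_{C^\nu}\le r$, and define $\beta$ by*
$$\frac1\beta=\min\Big\{\frac d4,\ \frac{\kappa_d}{\kappa_d+1}+\frac d\nu\Big\}.$$
*There is a constant $C$, depending only on $d$ and $\nu$, such that for every $l\ge1$,*
$$e_l\le\min_{1\le i\le l}g_i\le C\big(\gamma r^2+r\|\nabla L(-y)\|\big)\,l^{-\beta}. \tag{5}$$

For a $C^\infty$ dictionary, the error is therefore $O(l^{-\beta})$ for every $\beta<1+1/\kappa_d$. By (4), the dual iterates converge at the rate $l^{-\beta/2}$, compared with $l^{-1/2}$ in [1].

For the converse, let $p_d=2^{d/2}$ for even $d$ and $p_d=\frac43\,2^{(d-1)/2}$ for odd $d$. Set
$$\underline\kappa_d=\max\{p_d-1,\ (d-1)!/12^d\}.$$
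See Appendices D and E for the proof of the next result.

**Proposition 3 (Limits of smoothness).** *Let $L=\frac12\|\cdot\|^2$ and $\beta>1+1/\underline\kappa_d$.*

*(a) For every $\nu$ there are $c,C>0$ with the following property. For each $l\ge1$ there is an instance in $\mathbb R^m$, with $m\le C\log^C(2l)$, $\|\Phi\|_{C^\nu}\le1$ and $\|y\|\le1$, on which every run has $e_l\ge c\,l^{-\beta}$.*

*(b) In $\mathcal H=\ell^2$ there are a single $C^\infty$ dictionary, a single $y$ and a constant $c>0$ such that every run has $e_l\ge c\,l^{-\beta}$ for all $l\ge1$.*

Together, Propositions 2 and 3 give $1+1/\kappa_d\le\beta_d\le1+1/\underline\kappa_d$, and hence the table in Section 1. By Carathéodory's theorem, the instances in (a) have optimal measures with at most $m+1$ atoms. Their slow convergence is thus caused by the selection rule, and not by a lack of sparse solutions.

## 6. Related Work

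The closest work is [1]. Duality between inner and outer linearization was developed in [5]. The $O(1/l)$ rate rests on [2, 3, 4], and it was extended to other convex semi-infinite programs in [6].

Linear convergence is known when the solution is sparse and the dual certificate is nondegenerate [7, 8, 9], with constants that depend on the solution. For Frank–Wolfe on a compact set, [10] obtains $o(1/l)$ when the optimal gradient has a unique linear minimizer. Different algorithms can use the same linear oracle to achieve logarithmic dependence on the accuracy, at a polynomial cost in $m$ [11]. We know of no earlier power improvement over $1/l$ for CGM or EM that holds for every $d$, uniformly in $m$, and without assumptions on the solution.

The orthogonal greedy algorithm allows signed coefficients, and it converges as fast as the entropy numbers of the symmetric convex hull of the dictionary decay [12, 13]. For a $C^\infty$ dictionary this is faster than any power of $l$. Proposition 3 shows that no such result holds for CGM.

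Our proofs borrow several ideas. Lemma 4 is the packing argument of Dudley [14] and Bronshtein and Ivanov [15], which Kamenev [16] applied to adaptive polyhedral approximation. Replacing a smooth map by Taylor polynomials in order to use semialgebraic geometry, at a cost of $d/\nu$, is Yomdin's method [17].

The hard instances use the Sherali–Adams relaxation [20] to simulate a binary counter. Counters are a familiar device in lower bounds [21], and Wolfe's related method is known to take exponential time on some polytopes [22]. The arithmetic step in Appendix D is close in spirit to the parabola constructions of induced point–line matchings in [23, 24].

## 7. Geometric Insights

This section is informal, and the proofs do not depend on it.

Think of $t\mapsto\langle\lambda^l,\Phi(t_l)-\Phi(t)\rangle$ as a well with its bottom at $t_l$. All earlier points lie at height at least $g_l$. Wide wells are few, because each needs a part of $\mathbb I$ that has not been visited.

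A narrow well is hard to move. By (3), the dual iterates have a bounded budget of *squared* displacement, so they change little over long stretches of the run. During such a stretch, all narrow wells lie along one hypersurface. The same alternative then applies on that hypersurface, and so on downwards. The step from dimension $j$ to $j-1$ costs a factor of about $j/2$ in $\kappa_d$, which explains the factorial.

For the lower bound, we make the dual iterate store a binary number. Each new constraint increases that number by one, and the number determines the position of the next well. In high dimension the wells are thin tilted slabs. A congruence keeps every slab away from the other selected points, and the many possible tilts produce the matching factorial.

## 8. Future Directions

We have not determined $\beta_d$ exactly for any $d\ge3$. We also do not know the least smoothness that beats $1/l$ when $d\ge4$; for $d=4$, Proposition 2 requires $\nu>36$. Finally, our hard dictionaries use cutoff functions and a slowly growing $m$. They do not rule out faster rates for analytic dictionaries, or rates whose constants depend on $m$.

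## Appendix A. Proof of Proposition 1

For compact $T\subseteq\mathbb I$, let $x_T$ solve Program (1) among measures supported on $T$, with value $v_T$. Put
$$z_T=\int\Phi\,dx_T,\qquad\lambda_T=-\nabla L(z_T-y),\qquad\alpha_T=\langle\lambda_T,z_T\rangle.$$
Test the optimality of $x_T$ against the zero measure and the Dirac measures on $T$. This shows that $(\lambda_T,\alpha_T)$ is feasible for Program (2) restricted to $T$.

Taking conjugates in the quadratic upper bound for $L$ at $z_T-y$ gives
$$\langle\lambda,y\rangle-L_\circ(-\lambda)-\alpha\le v_T-\big(\alpha-\langle\lambda,z_T\rangle\big)-\frac{\|\lambda-\lambda_T\|^2}{2\gamma}. \tag{6}$$
At $(\lambda_T,\alpha_T)$ both sides equal $v_T$, by the Fenchel–Young equality. Every feasible pair satisfies $\alpha\ge\langle\lambda,z_T\rangle$. Hence $(\lambda_T,\alpha_T)$ is the unique maximizer, and the equivalence follows by induction on $l$.

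If $T\subseteq T'$, then (6) applied to $(\lambda_{T'},\alpha_{T'})$ gives $\|\lambda_{T'}-\lambda_T\|^2\le2\gamma(v_T-v_{T'})$. This proves the second bound in (3) and the first bound in (4). The third bound in (4) follows from the first.

Let $z^\star=z_{\mathbb I}$. Convexity gives $e_l\le\langle\lambda^l,z^\star\rangle-\alpha^l\le g_l$. Finally,
$$\alpha^l-\alpha^\star=\langle\lambda^l-\lambda^\star,z^l\rangle-\langle\lambda^\star,z^\star-z^l\rangle,$$
and the last inner product lies in $[0,e_l]$ by optimality and convexity. ∎

## Appendix B. Counting Lemmas

A semialgebraic set has *complexity at most $D$* if it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. In this appendix, constants depend only on $d$ and $D$. We use the following standard facts [19].

- A set defined by a first-order formula of bounded size, in polynomials of bounded degree, has bounded complexity. The bound does not depend on the coefficients. If the set lies in $\mathbb R$, it is a union of boundedly many intervals and points.
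- Semialgebraic maps do not increase dimension.
- A semialgebraic function on a set of dimension at most $j$ has only finitely many level sets of dimension $j$.

We also use the **Yomdin–Gromov lemma** [18, Section 1.1.1]: *a semialgebraic set $Z\subseteq[0,1]^n$ of dimension at most $j$ and complexity at most $D$ is covered by the images of at most $C(n,D)$ maps $(0,1)^j\to Z$ of class $C^2$, whose partial derivatives of orders one and two are bounded by $C(n,D)$.* By subdividing these charts, we can cover $Z$ by at most $Cw^{-j}$ connected subsets of diameter at most $w$, for any $w\in(0,1]$.

For $q\in C^2(\mathbb I)$, let $|q|_*$ be the larger of $\max|\nabla q|$ and $\max\|\nabla^2q\|_{\rm op}$. Let $S\ge1$. An **$(\eta,S)$-chain on $Z\subseteq\mathbb I$** is a finite sequence of functions $q_i\in C^2(\mathbb I)$ and points $t_i\in Z$ such that

- $q_i\ge0$ on $Z$, and $q_i(t_i)\le\eta$;
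- $q_i(t_p)\ge1-\eta$ whenever $p<i$;
- $|q_i-q_p|_*^2\le|\tau_i-\tau_p|$ for some numbers $\tau_i$ in an interval of length $S^2$.

Subsequences of chains are chains. For $1\le\sigma\le S$, cutting the interval splits a chain into at most $2(S/\sigma)^2$ chains with parameters $(\eta,\sigma)$. We call these *windows of size $\sigma$*.

**Lemma 4 (Packing).** *Let $\eta\le1/10$, and let $Y\subseteq\mathbb I$ have dimension at most $j$ and complexity at most $D$. If each point of an $(\eta,S)$-chain lies within $\eta/S$ of a point of $Y$, then the chain has length at most $CS^{j/2}$.*

*Proof.* It suffices to count the indices with $|t_i-\varphi(u_i)|\le\eta/S$ for a single chart $\varphi$ of $Y$. The first and second derivatives of $f_i=(q_i-q_1)\circ\varphi$ are bounded in norm by $R=CS$. For $p<i$,
$$(q_i-q_p)(t_p)-(q_i-q_p)(t_i)\ge1-3\eta.$$
Moving both points to the chart changes the left side by at most $2\eta$. Put $\pi_i=\nabla f_i(u_i)$, and expand $f_i$ at $u_i$ and $f_p$ at $u_p$. We get
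$$\tfrac12\le\langle\pi_p-\pi_i,u_i-u_p\rangle+R|u_i-u_p|^2\le\frac{|(2Ru_i-\pi_i)-(2Ru_p-\pi_p)|^2}{4R}.$$
The points $2Ru_i-\pi_i$ are thus $\sqrt R$-separated, and they lie in a ball of radius $CR$ in $\mathbb R^j$. ∎

Define $a_2=1$ and $a_j=2j/(j+2-a_{j-1})$ for $j\ge3$. All these numbers are less than $2$.

**Lemma 5 (Descent in dimension).** *Let $j\ge2$, and let $Z\subseteq\mathbb I$ have dimension at most $j$ and complexity at most $D$. A $(5^{-j},S)$-chain on $Z$ whose functions are polynomials of degree at most $D$ has length at most $CS^{a_j}$.*

*Proof.* We use induction on $j$, for all $D$ at once. Lemma 4 gives the case $j=2$. Let $j\ge3$, $\eta=5^{-j}$ and $\sigma=S^{a_j/j}$.

Cover $Z$ by $C\sigma^j$ connected pieces of diameter at most $\eta/\sigma$. Assign each index $i$ to a piece containing $t_i$, and discard the earliest index in every piece. Split the remaining indices into windows of size $\sigma$. Fix a window, let $q$ be one of its functions, and define
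$$h(t)=q(t)-\inf_{s\in Z}\{q(s)+\sigma|t-s|\}. \tag{7}$$
This function is continuous and semialgebraic of bounded complexity, and it is nonnegative on $Z$.

Let $i$ belong to the window. Since $q_i-q$ is $\sigma$-Lipschitz,
$$h(t_i)\le\sup_{s\in Z}\{q_i(t_i)-q_i(s)\}\le\eta.$$
The function $h-q_i$ is $2\sigma$-Lipschitz, so it varies by at most $2\eta$ on each piece. The piece of $t_i$ contains an earlier point, where $q_i\ge1-\eta$. At that point, $h\ge1-4\eta>2\eta$.

Choose $c\in(\eta,2\eta)$ such that $Z'=\{t\in Z:h(t)=c\}$ has dimension at most $j-1$. By connectedness, the piece of $t_i$ contains a point $t_i'\in Z'$. For all $i$ and $p$ in the window,
$$|q_p(t_i')-q_p(t_i)|\le|h(t_i')-h(t_i)|+2\eta\le4\eta.$$
Hence $(q_i,t_i')$ is a $(5\eta,\sigma)$-chain on $Z'$, and $Z'$ has bounded complexity. By induction, the total length is at most
$$C\sigma^j+C(S/\sigma)^2\sigma^{a_{j-1}}\le CS^{a_j}.\qquad∎$$

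For $d=3$, both lemmas give $S^{3/2}$. We can do better by descending two dimensions at once.

**Lemma 6 (Three dimensions).** *Let $d=3$ and $\eta=1/10$. Consider an $(\eta,S)$-chain on $\mathbb I$ of polynomials of degree at most $D$, with $|\nabla q_i(t_i)|\le1$ for all $i$. Its length is at most $CS^{10/7}$.*

*Proof.* Small constants $\delta$ and $\varepsilon$ will be chosen below, in that order, depending only on $D$. By Lemma 4 we may assume that $S$ is large. Set
$$\rho=S^{-10/21},\qquad w=S^{-8/21},\qquad\bar\sigma=\frac{\varepsilon}{4\rho w},\qquad\sigma=\frac\eta{2w}.$$

*First removal.* Partition $\mathbb I$ into $C\rho^{-3}$ sets of diameter at most $\rho$, and discard the earliest index in each. Every survivor has an earlier point within distance $\rho$.

*Second removal.* Split the original chain into windows of size $\bar\sigma$. Let $\bar q$ be a function of one window. For each $i$ in that window, the pair $(t_i,\nabla\bar q(t_i)/\bar\sigma)$ lies in
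$$\{(t,\nabla\bar q(t)/\bar\sigma):t\in\mathbb I,\ |\nabla\bar q(t)|\le2\bar\sigma\}.$$
This subset of $[-2,2]^6$ has dimension at most three and bounded complexity. Cover it by $Cw^{-3}$ connected pieces of diameter at most $w$, and discard the earliest index assigned to each piece.

For a survivor $i$, project its piece to $\mathbb I$. This gives a connected set $\Gamma_i$ of diameter at most $w$ that contains $t_i$ and an earlier point. Both $\nabla\bar q$ and $\nabla(q_i-\bar q)$ vary by at most $\bar\sigma w$ on $\Gamma_i$. Hence $|\nabla q_i|\le1+\varepsilon/(2\rho)$ there.

*The survivors lie near curves.* Split the indices that survive both removals into windows of size $\sigma$. Fix one window and one of its functions $q$. Define $h$ on $\mathbb R^3$ by (7), with $Z=\mathbb I$. For large $S$ we have $\sigma\rho\le1$, and $|\nabla q|<\varepsilon/\rho$ on every $\Gamma_i$ of the window. Put
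$$\theta(t)=\Big(\sum_{|\mu|\ge1}\rho^{2|\mu|}\,(\partial^\mu q(t))^2\Big)^{1/2}.$$
By the first removal, $q$ increases by at least $1/2$ within distance $\rho$ of $t_i$. Taylor's formula then gives $\theta(t_i)\ge c_1$, where $c_1=c_1(D)>0$. In particular $q$ is nonconstant, so $\theta>0$ everywhere. The Cauchy–Schwarz inequality gives $|\nabla\log\theta|\le\sqrt3/\rho$.

Let $F=\max\{h,\ c_1/(4\theta)\}$. As in Lemma 5, we have $h(t_i)\le\eta$, and $h\ge1/2$ at the earlier point of $\Gamma_i$. Therefore $F(\Gamma_i)\supseteq[1/4,1/2]$.

Take $t\in\Gamma_i$ with $F(t)\le1/2$, so that $\theta(t)\ge c_1/2$. Equivalence of norms on polynomials gives
$$\max_{|s-t|\le\delta\rho}\rho\,|\nabla q(s)|\ge c\,\delta^D\theta(t).$$
We choose $\varepsilon\le1$ smaller than $c\,\delta^Dc_1/2$. Then $W=\{s\in\mathbb R^3:|\nabla q(s)|=\varepsilon/\rho\}$ is a proper algebraic set, and a point $t^*\in W$ nearest to $t$ satisfies $|t^*-t|\le\delta\rho$.

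On the segment from $t$ to $t^*$ we have $|\nabla q|\le\varepsilon/\rho$, so $h$ changes by at most $(\varepsilon+\sigma\rho)\delta\le2\delta$. The function $c_1/(4\theta)$ changes by at most $\frac12(e^{\sqrt3\delta}-1)\le2\delta$. Thus every number in $[1/4,1/2]$ lies within $2\delta$ of the set
$$J_i=[0,1]\cap F\big(\{s\in W:|s-t_i|\le2w\}\big).$$
This set is a union of at most $C_0$ intervals and points, where $C_0$ depends only on $D$. We choose $\delta=1/(32C_0)$. Then $J_i$ has total length at least $1/8$, so it contains an interval of length $1/(8C_0)$.

Choose boundedly many levels $c$ such that every subinterval of $[0,1]$ of this length contains one of them, and such that each set $W\cap\{F=c\}$ has dimension at most one. Let $Y$ be the image of the union of these sets under the nearest-point projection onto $\mathbb I$. Every $t_i$ of the window lies within $2w=\eta/\sigma$ of a point of $Y$. By Lemma 4, the window has at most $C\sigma^{1/2}$ indices.

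Adding the three contributions, the length is at most
$$C\rho^{-3}+C(S\rho w)^2w^{-3}+C(Sw)^2w^{-1/2}\le CS^{10/7}.\qquad∎$$

## Appendix C. Proof of Proposition 2

Replace $\Phi$, $y$ and $L$ by $\Phi/r$, $y/r$ and $L(r\,\cdot)/(\gamma r^2)$. We may then assume that $r=\gamma=1$. Now $\|\lambda^l-\lambda^0\|\le1$, so $\|\lambda^l\|\le\Lambda:=1+\|\nabla L(-y)\|$. For $l\ge1$, we have $t_0\in T^l$, and $t_0$ maximizes $\langle\lambda^0,\Phi\rangle$. Hence
$$e_l\le g_l\le\langle\lambda^l-\lambda^0,\Phi(t_l)-\Phi(t_0)\rangle\le2.$$

We claim that, for all $l_0$ and all $g>0$,
$$\#\{l\ge l_0:g_l\ge g\}\le C(1+\Lambda/g)^{a'}\big(1+\sqrt{e_{l_0}}/g\big)^{a}. \tag{8}$$
This holds with $(a,a')=(d/2,0)$. For $d\ge3$, it also holds with $(a,a')=(2\kappa_d/(\kappa_d+1),\,d/\nu)$.

For any finite set of the indices counted in (8), put
$$q_l(t)=\langle\lambda^l,\Phi(t_l)-\Phi(t)\rangle/g.$$
Then $q_l\ge0$ and $q_l(t_l)=0$. For $p<l$ we have $\langle\lambda^l,\Phi(t_p)\rangle\le\alpha^l$, so $q_l(t_p)\ge1$. By (3), $|q_l-q_p|_*^2\le C|e_l-e_p|/g^2$. This is therefore a $(0,S)$-chain on $\mathbb I$, with $S=C(1+\sqrt{e_{l_0}}/g)$. Lemma 4 gives the first case of (8).

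For the second case, let $\eta=5^{-d}$. Divide $\mathbb I$ into $n^d$ equal cubes, where $n=\lceil C(\Lambda/g)^{1/\nu}\rceil$. Consider the indices whose points lie in one cube. Let $P$ be the Taylor polynomial of $\Phi$ of degree $\nu-1$ at its center, and rescale the cube to $\mathbb I$.

In the new variable, $\Phi-P$ and its first derivatives are $O(n^{-\nu})$, and the first two derivatives of $P$ are bounded. If the constant in $n$ is large enough, the polynomials
$$\tilde q_l(t)=\langle\lambda^l,\Phi(t_l)-P(t)\rangle/g+\eta/2$$
satisfy $0\le\tilde q_l-q_l\le\eta$ and $|\nabla(\tilde q_l-q_l)|\le1$. They form an $(\eta,CS)$-chain.

If $d\ge4$, apply Lemma 5. The numbers $a_d/(2-a_d)$ equal $8$ at $d=4$ and obey the recursion for $\kappa_d$, so $a_d=2\kappa_d/(\kappa_d+1)$.

If $d=3$, Lemma 4 shows that at most $CS$ points lie on the boundary of the cube. At the other points $\nabla q_l(t_l)=0$, so Lemma 6 applies, and $10/7=2\kappa_3/(\kappa_3+1)$. Summing over the cubes proves (8).

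Now choose the pair for which $a/2+a'=1/\beta$, and let $0<g\le2$. For $G\le2$, the indices with $G<e_l\le2G$ have $g_l\ge G$. Applying (8) from the first of them shows that they number at most $C\Lambda^{a'}G^{-1/\beta}$. In the same way, at most $C\Lambda^{a'}g^{-1/\beta}$ indices satisfy $e_l\le g\le g_l$. Summing over $G=g,2g,4g,\dots$ gives
$$\#\{l\ge1:g_l\ge g\}\le C\Lambda^{a'}g^{-1/\beta}.$$
Take $g=\min_{1\le i\le l}g_i$, which we may assume is positive. The left side is then at least $l$. Since $a'\beta\le1$, we get $g\le C\Lambda\,l^{-\beta}$. Finally, $e_l\le e_i\le g_i$ for $i\le l$. Undoing the scaling gives (5). ∎

## Appendix D. Construction of Codes

Identify a word $u=(u_0,\dots,u_{k-1})\in\{0,1\}^k$ with the integer $\sum_ju_j2^j$. For a polynomial of degree at most two on $\mathbb R^d$, let $\|\cdot\|$ be its maximum modulus on $[-1,2]^d$.

A **code** of length $k$, base $b\in\{2,4\}$ and amplitude $A\ge1$ consists of points $t_u\in\mathbb I$ and a function $Q(t;u)\ge0$ on $\mathbb R^d\times\{0,1\}^k$. The function must be a polynomial of total degree at most four in $t$ and the bits, and of degree at most two in $t$. Whenever $u\ne u'$ and $i$ is their highest differing bit, we require:

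- **(Q1)** $t_u$ is the only zero of $Q(\cdot;u)$, and $Q(t_u;u')\ge1$.
- **(Q2)** $Q(t_u;u')\le Cb^i$.
- **(Q3)** $\|Q(\cdot;u)-Q(\cdot;u')\|\le CAb^{i/2}$, and $\|Q(\cdot;u)\|\le CAb^{k/2}$.

Here $C$ depends only on $d$.

**Lemma 7 (Long codes).** *For each $d$ there are $b$ and $k_0\ge2$ such that every positive multiple $k$ of $k_0$ is the length of a code with $A^2b^k\le2^{(1+1/\underline\kappa_d)k}$.*

*Proof.* For $d=1$, take $Q(t;u)=(2^kt-u)^2$, $b=4$ and $A=2^k$. From now on $b=2$. We extend codes in two ways, always placing the new bits above the old ones.

*Product step.* Let $p\in\{1,2\}$. Add $p$ coordinates $s$ and $ph$ bits. Deal the new bits in turn, starting from the lowest, to the entries of $a\in\{0,\dots,2^h-1\}^p$. Set
$$Q'(t,s;u,a)=Q(t;u)+|2^hs-a|^2.$$
Property (Q1) is immediate. Pairs of words that differ only in old bits satisfy the old estimates.

If the highest differing bit is $k+i$, then $|a-a'|\le C2^{i/p}$. The quantity in (Q2) is at most $C(2^k+2^{2i/p})$, and the difference in (Q3) is at most $C(A2^{k/2}+2^{h+i/p})$. The new term of $Q'$ has norm at most $C4^h$. Hence $Q'$ is a code of the same amplitude $A=2^n$ in each of the following cases:

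- $p=2$ and $h=(k+2n)/2$, which doubles $k+2n$;
- $p=1$ and $h=(k+2n)/3\le k$, which multiplies $k+2n$ by $4/3$.

Let $n$ be a multiple of $3$, and start from $d=k=0$ and $Q=0$. Apply the first step $\lfloor d/2\rfloor$ times, and then apply the second once if $d$ is odd. This gives $k+2n=2np_d$, so $A^22^k=2^{(1+1/(p_d-1))k}$. The lemma follows whenever $\underline\kappa_d=p_d-1$, and in particular for $d\le4$.

*Arithmetic step.* Suppose that a code in dimension $j$ has $Gt_u\in\{0,\dots,G-1\}^j$ and $\|Q(\cdot;u)\|\le CG^2$, for an integer $G$. Add one coordinate $s$, and add $jh$ bits encoding $a\in\{0,\dots,2^h-1\}^j$. Put $R=j4^h$ and $G'=2j2^hRG$, and set
$$Q'(t,s;u,a)=Q\Big(t-\frac a{GR};u\Big)+\big(G's-2GR\langle a,t\rangle+|a|^2\big)^2.$$
The degree conditions persist, and $\|Q'(\cdot;u,a)\|\le CG'^2$. With $z=Gt_u$, the unique zero is
$$t=\frac{Rz+a}{GR},\qquad s=\frac{2R\langle a,z\rangle+|a|^2}{G'}.$$
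Multiplied by $G'$, this point lies in $\{0,\dots,G'-1\}^{j+1}$.

Evaluate $Q'(\cdot;u',a')$ at this point. The expression inside the square equals
$$2R\langle a-a',z\rangle+|a-a'|^2.$$
If $a\ne a'$, this is a nonzero integer, because $0<|a-a'|^2<R$. If $a=a'$, then the value of $Q'$ is $Q(t_u;u')$, and the difference in (Q3) is a bounded translate of the old difference. This proves (Q1), as well as the estimates for pairs that differ only in old bits.

All the remaining quantities in (Q2) and (Q3) are at most $CG'^2$. So $Q'$ is a code provided that
$$G'^2\le CA2^{k/2}\qquad\text{and}\qquad A\le2^{k/2}. \tag{9}$$

Start from the four-dimensional product code, which has $k=6n$ and $G=2^{2n}$. Enlarge its amplitude to $A=2^{3n}$. To pass from dimension $j$ to $j+1$, use $h=h_j$, where
$$h_4=n/3,\qquad h_{j+1}=jh_j/12.$$
These are positive integers if $3\cdot12^d$ divides $n$.

Since $G'=2j^28^hG$, condition (9) holds at $j=4$. From one step to the next, $G'^2$ grows by a constant times $2^{6h_{j+1}}$, while $2^{k/2}$ grows by $2^{jh_j/2}=2^{6h_{j+1}}$. So (9) persists. In dimension $d\ge5$, the final length satisfies
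$$k\ge(d-1)h_{d-1}=\frac{2n\,(d-1)!}{3\cdot12^{d-4}}.$$
Therefore $\log_2(A^2)/k=6n/k\le12^d/(d-1)!$, as required. ∎

## Appendix E. Proof of Proposition 3

Here $L=\frac12\|\cdot\|^2$, so $\lambda^l=y-z^l$ is the residual. The *score* of a vector is its inner product with the residual. Recall that a point $z$ of a finitely generated cone is the projection of $y$ onto that cone exactly when $y-z$ is orthogonal to $z$ and gives every generator a nonpositive score.

**Lemma 8 (Realizing a code).** *Fix $B>b$. Every code of length $k\ge2$ yields an instance in $\mathbb R^m$ with $m\le k^C$ and $\|y\|\le1$. Its dictionary is $C^\infty$, has compact support in $(0,1)^d$, and satisfies $\|\Phi\|_{C^\nu}\le C_\nu k^{C\nu}$ for all $\nu\ge1$. In every run, $z^l$ is the projection of $y$ onto the cone generated by $\Phi(T^l)$, and*
$$e_l\ge k^{-C}A^{-2}B^{-k}\qquad(l<2^{k-1}).$$
*The constants depend only on $d$ and $B$, and $C_\nu$ also depends on $\nu$.*

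*Proof.* We will fix a large integer $K\ge2$ and a small $c\in(0,1)$, depending only on $d$ and $B$. Let $\Delta=2K+1$, and let $V$ be the space of functions on $\{0,1\}^k$ of degree at most $\Delta$. Bits with index at least $k$ are read as zero.

Let $\chi_1,\dots,\chi_M$ be the indicators of the subcubes that fix at most $\Delta$ bits. Both $M$ and $\dim V$ are at most $k^C$. Write $f\succeq f'$ if $f-f'$ is a nonnegative combination of the $\chi_i$. Every nonnegative function of at most $\Delta$ bits is $\succeq0$.

**Step 1: atoms that count.** For $0\le j<k$, put $\delta_j=2-j/k$ and $u^{(j)}=\lfloor u/2^{j+K+1}\rfloor$. For $\omega\in\{0,1\}^K$ and $t\in[-1,2]^d$, define $a_{j,\omega,t}\in V$ by
$$a_{j,\omega,t}(u)=\delta_j\Big[(1-u_j)\,\mathbf 1\{(u_{j+1},\dots,u_{j+K})=\omega\}-Q(t;u^{(j)})\Big].$$
Let $a_j^u$ be the atom with $\omega=(u_{j+1},\dots,u_{j+K})$ and $t=t_{u^{(j)}}$. It depends only on $j$ and on the bits of $u$ above $j$. For $u<2^k-1$, let $a^u=a_j^u$, where $j$ is the lowest zero bit of $u$. These atoms have three properties.

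(i) Among all atoms, $a^u$ alone has the largest value at $u$, and this value is positive. This follows from (Q1), because $\delta_j$ is strictly decreasing.

(ii) If $u'>u$, then $a^u(u')\le0$. Indeed, if the bits above $j$ agree, then $u'_j=1$. If they do not agree, then either the indicator vanishes or $Q\ge1$.

(iii) If $u_j=1$, then $a_j^u=a^{u'}$ for some $u'<u$. To obtain $u'$, set bit $j$ of $u$ to zero and all lower bits to one.

**Step 2: the inner product.** Let $E_j=B^{j-k}/2$, so that $\sum_jE_j\le1/2$. For a set $J$ of at most $\Delta$ bits, write $u^J=\prod_{j\in J}u_j$. Put $w_\emptyset=1$, and $w_J^2=cE_{\min J}/\dim V$ for $J\ne\emptyset$. Declare the functions $w_Ju^J$ to be orthonormal. Evaluation at $u$ is then the inner product with
$$\mathcal K_u(u')=\sum_Jw_J^2\,u^Ju'^J\in[1,2].$$
Define
$$y_0(u)=1-\sum_jE_ju_j\in[\tfrac12,1],\qquad s_u=y_0(u)/\mathcal K_u(u)\in(0,1].$$
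Note that $\|y_0\|\le k^C$.

For $J\ne\emptyset$, the coefficient of $u^J$ in $Q(t;u^{(j)})$ is a signed sum of at most eight differences across the bit $\min J$. By (Q3), it is $O(Ab^{\min J/2})$. The constant coefficient is $O(Ab^{k/2})$. Dividing by the weights $w_J$ shows that all the $\chi_i$, all the atoms and all their $t$-derivatives have norm at most
$$H=k^CAB^{k/2}.$$

**Step 3: the residual at state $u$.** We claim that
$$y_0-s_u\mathcal K_u=\sum_{j:u_j=1}\frac{2E_j}{\delta_j}\,a_j^u-\sum_i\mu_i\chi_i,\qquad\mu_i\ge0,\quad\sum_i\mu_i\le3\cdot2^\Delta. \tag{10}$$
Let $G=\sum_{j:u_j=1}(2E_j/\delta_j)a_j^u-y_0+s_u\mathcal K_u$. It suffices to show that $G\succeq0$. The bound on $\sum_i\mu_i$ then follows by averaging over the cube, because $G\le3$ pointwise.

Define the following functions of $u'$:
$$\xi_j=\mathbf 1\{u_j'\ne u_j\},\qquad\zeta_j=\xi_j\prod_{i=j+1}^{j+K}(1-\xi_i),\qquad Q_j=Q(t_{u^{(j)}};u'^{(j)}),\qquad\Sigma=\sum_jE_j\xi_j.$$
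Substituting the definitions gives
$$G=\sum_{u_j=0}E_j\xi_j+\sum_{u_j=1}E_j(2\zeta_j-\xi_j-2Q_j)+s_u\big(\mathcal K_u-\mathcal K_u(u)\big). \tag{11}$$
We estimate the terms in turn.

First, if $u^J=1$, then $1-u'^J\preceq\sum_{j\in J}\xi_j$. Also $\sum_{J\ni j}w_J^2\le cE_j$. So the last term of (11) is $\succeq-c\Sigma$.

Second, expand $Q_j$ in products of at most four of the $\xi_i$ with $i>j+K$. There is no constant term. There are $O(n^3)$ products whose highest index is $j+K+n$, and by (Q2) each has coefficient $O(b^n)$. Thus $Q_j\preceq C_1\sum_{n\ge1}n^3b^n\xi_{j+K+n}$. Since $B>b$,
$$\sum_j2E_jQ_j\preceq C_2B^{-K}\Sigma,$$
where $C_1$ and $C_2$ do not depend on $K$.

Third, we have
$$\xi_j\preceq\sum_{i=j}^{j+K}\zeta_i+\sum_{i=j+K+1}^{j+2K}\xi_i.$$
This inequality involves only $\Delta$ bits, so it can be checked pointwise. If $\xi_j=1$ and the second sum vanishes, then $\zeta_i=1$ for the largest $i\le j+K$ with $\xi_i=1$. Multiplying by $E_j$ and summing gives
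$$\Sigma\preceq\frac B{B-1}\sum_jE_j\zeta_j+B^{-K}\Sigma.$$

Finally, use $\xi_j\succeq2\zeta_j-\xi_j$ in the first sum of (11). Combining the estimates, we find
$$G\succeq\Big[\frac{2(B-1)}B(1-B^{-K})-1-c-C_2B^{-K}\Big]\Sigma.$$
Because $B>2$, the bracket is positive for large $K$ and small $c$. This proves (10).

**Step 4: forcing the selection of the $\chi_i$.** Adjoin orthonormal vectors $f_i,f_i'$, $1\le i\le M$, to $V$. Let $\varepsilon=1/(30\sqrt MH)$ and $\Theta=\max\{\|y_0\|,\,3\cdot2^\Delta\}$. We use the *counting atoms* $\varepsilon a_{j,\omega,t}$ and, for each $i$, the three *auxiliary atoms*
$$f_i-f_i'-\varepsilon\chi_i,\qquad f_i/4,\qquad f_i'/8.$$
The target is
$$y_1=\frac\varepsilon\Theta\,y_0+\sum_i(2f_i+f_i'),\qquad\|y_1\|\le3\sqrt M.$$
Consider the process that projects $y_1$ onto the cone of the selected atoms and then selects an atom of highest score. Every residual has norm at most $3\sqrt M$. Hence the counting atoms and the vectors $\varepsilon\chi_i$ always have scores in $[-0.1,0.1]$.

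Selected atoms have nonpositive scores. For the unselected atoms of triple $i$, there are three cases.

- If none of the three is selected, the $(f_i,f_i')$-coordinates of the residual are $(2,1)$. The first atom scores at least $0.9$, and the others score $0.5$ and $0.125$.
- If only the first is selected, with weight $x$, these coordinates are $(2-x,1+x)$. Either $x=0$ or its score is zero, so $x\le0.55$. The second atom scores more than $0.36$, and the third scores less than $0.2$.
- If only the first two are selected, the third scores $(1+x)/8\ge0.125$.

By induction, each triple is selected in the listed order, and the first $3M$ selections are exactly the auxiliary atoms. During this stage the projection has norm at most $3\sqrt M$. Its $f_i$- and $f_i'$-coordinates bound the three weights by $3\sqrt M$, $12\sqrt M$ and $48\sqrt M$. The total weight is thus at most $63M^{3/2}$.

Now suppose that the selected atoms are the auxiliary atoms and the $\varepsilon a^{u'}$ with $u'<u$. We claim that the residual is $(\varepsilon/\Theta)s_u\mathcal K_u$.

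For each $j$ with $u_j=1$, give $\varepsilon a_j^u$ the weight $2E_j/(\delta_j\Theta)$. These atoms are available by (iii). Give triple $i$ the weights $x_i$, $4(2-x_i)$ and $8(1+x_i)$, where $x_i=\mu_i/\Theta\le1$. By (10), this combination leaves the claimed residual, and its total weight is at most $26M$.

The residual is orthogonal to the combination, because $y_0-s_u\mathcal K_u$ vanishes at $u$. All selected atoms have nonpositive scores, by (ii) and because $\chi_i(u)\ge0$. This proves the claim.

By (i), the next selection is $\varepsilon a^u$. The process therefore passes through the states $u=0,1,\dots,2^k-1$ in order. At the last state no score is positive, and the projection no longer changes.

**Step 5: the dictionary.** Take a smooth function $\psi$ with compact support in $(-1,2)^d$, such that $0\le\psi\le1$ and $\psi=1$ on $[0,1]^d$. Choose $k2^K+3M$ disjoint cubes in $(0,1)^d$ of side at least $k^{-C}$, and identify each affinely with $[-1,2]^d$.

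Assign one cube to each pair $(j,\omega)$, and set $\Phi(t)=\psi(t)\,\varepsilon a_{j,\omega,t}$ there. Assign one cube to each auxiliary atom, and set $\Phi$ equal to $\psi$ times that atom there. Elsewhere set $\Phi=0$. The derivative bounds follow from Step 2.

Until the last state, the highest score is positive and is attained where $\psi=1$. The cutoff therefore creates no new choices. Put $y=y_1/(63M^{3/2})$. All the projections above then have total weight at most one, so they are the iterates of CGM.

At state $u$, the objective equals
$$\frac12\Big(\frac{\varepsilon}{63M^{3/2}\Theta}\Big)^2\,\frac{y_0(u)^2}{\mathcal K_u(u)}.$$
Let $u<2^{k-1}$, and let $\bar u=2^k-1$ be the last state. Then $y_0(u)^2-y_0(\bar u)^2\ge E_{k-1}=1/(2B)$ and $\mathcal K_u(u)\le\mathcal K_{\bar u}(\bar u)\le2$. Hence $e_{3M+u}\ge k^{-C}A^{-2}B^{-k}$. Since the error is nonincreasing, the lemma follows. ∎

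*Proof of Proposition 3(a).* Choose $B>b$ such that
$$\beta':=1+1/\underline\kappa_d+\log_2(B/b)<\beta.$$
Given $l$, take the shortest code from Lemma 7 with $2^{k-1}>l$, so that $2^k\le Cl$. Apply Lemma 8, and divide both $\Phi$ and $y$ by $\max\{1,\|\Phi\|_{C^\nu}\}$. This does not change the selections. The error is at least $2^{-\beta'k}$ divided by a fixed polynomial in $k$, and this is at least $c\,l^{-\beta}$. ∎

*Proof of Proposition 3(b).* For $n\ge1$, take the instance of Lemma 8 with length $k=nk_0$. Place these instances in mutually orthogonal subspaces of $\ell^2$, and on disjoint subcubes of $\mathbb I$ of side $1/(2n^2)$. Multiply the $n$th dictionary by $e^{-\sqrt n}$ and its data by $e^{-\sqrt n}/(2n^2)$, and sum over $n$. The series of dictionaries converges in every $C^\nu$.

Projection onto a cone of selected atoms splits over the summands. By induction, each selection advances one summand by one step of its own run, and the total weight is at most $\sum_n1/(2n^2)<1$. These projections are therefore the iterates of CGM.

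After $l$ iterations, no summand has made more than $l$ steps. Replacing one summand by its optimal solution preserves feasibility, so $e_l$ is at least the error of that summand. Choose the least $n$ with $2^{nk_0-1}>l$. Then
$$e_l\ge\frac{e^{-2\sqrt n}}{4n^4}\,(nk_0)^{-C}\,2^{-\beta'nk_0}\ge c\,l^{-\beta}.\qquad∎$$
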